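\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\MSE}{MSE}
\newtheorem{prop}{Proposition}

\title{A Short Derivation of the Tikhonov Regularizer\\
for Long Short-Term Memory Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network can be regularized by penalizing an upper bound on its response to
input noise. For Long Short-Term Memory (LSTM) networks, Turkin derived such a
bound by passing to continuous time and treating two differential inequalities.
This paper proves the bound, with the same constants and the same constraints on
the weights, by solving one scalar linear inequality at the time when the
perturbation is largest. The original derivation relies on three conditions on
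the trajectories. They are stated explicitly here, and examples show that the
bound is false if any one of them is simply omitted. The same argument also
covers random noise, decaying noise and, with a modified constant, perturbations
that accumulate in the memory cell.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A many-to-one recurrent network reads the inputs $x(1),\dots,x(t)$ and returns an
output $y(t)$. When it reads noisy inputs $\hat x(1),\dots,\hat x(t)$, it returns
another output $\hat y(t)$. The problem considered here is to bound
$\|\hat y(t)-y(t)\|$ in terms of the noise and the weights, uniformly in time,
for a network built from LSTM units \cite{HS,GSC}.

Bishop \cite{Bishop} related training with input noise to Tikhonov
regularization, and Wu and Moody \cite{WM} turned a bound on the output
perturbation into a regularizer for recurrent networks. Turkin \cite{Turkin}
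adapted their continuous-time method to the LSTM unit. His derivation uses a mean
value estimate for Hadamard products, differential inequalities for the output
gate and the memory, and the Gr\"onwall inequality. Later work on stability stays
in discrete time. Miller and Hardt \cite{MH} gave conditions for the unit to be a
contraction. The closest results are those of Terzi et al.\ \cite{Terzi} and
Bonassi et al.\ \cite{Bonassi}, who estimate the unit gate by gate, collect the
estimates in a $2\times2$ matrix recursion, impose Schur stability, and iterate.
Their conditions and constants involve the biases and the range of the inputs,
and they differ from Turkin's.

In this paper Turkin's bound is proved without differential inequalities and
without iterating a recursion. Two ingredients are borrowed, and both are proved
below: the one-step estimates are a coarse form of those in
\cite{Terzi,Bonassi}, and looking only at times when the perturbation does not
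decrease is standard in input-to-state stability \cite{JW}. What is added is the
observation that, at such a time, solving the one-step inequality produces
Turkin's constants term by term, with his exponential replaced by a larger linear
denominator.

Section~\ref{sec:out} fixes the notation and treats the output layer.
Section~\ref{sec:lstm} states the conditions and contains the whole proof.
Section~\ref{sec:learn}, on which the proof does not depend, describes the
regularizer and the limits of its validity. Section~\ref{sec:concl} sums up.

\section{The Output Perturbation}
\label{sec:out}
Vectors carry the Euclidean norm and matrices the induced norm. For any signal
$v$ of the network, $\hat v$ is its perturbed version and
\[
\sigma_v(t)=\|\hat v(t)-v(t)\|.
\]
For square-integrable random noise one may read
$\sigma_v(t)=(\mathbb E\|\hat v(t)-v(t)\|^2)^{1/2}$ throughout. The proofs are
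unchanged, since they use only the triangle inequality, the bound
$\|Wv\|\le\|W\|\|v\|$, and the monotonicity of the norm in the absolute values of
the entries.

The sigmoid $\sigma$ is $\frac14$-Lipschitz, $\tanh$ is $1$-Lipschitz, and both
take values in $[-1,1]$. In particular, the output layer
$y(t)=\sigma(W_{hy}h(t))$ satisfies
\begin{equation}
\label{eq:y}
\sigma_y(t)\le\tfrac14\|W_{hy}\|\,\sigma_h(t),
\end{equation}
so it remains to bound $\sigma_h$.

\section{The LSTM unit output perturbation}
\label{sec:lstm}
Starting from a state $s(0),h(0)$, the unit computes for $t\ge1$
\begin{align}
net^u(t)&=W_{ux}x(t)+W_{uh}h(t-1)+b_u, && u\in\{i,f,o,ci\},\notag\\
u(t)&=\sigma(net^u(t)), && u\in\{i,f,o\},\notag\\
ci(t)&=\tanh(net^{ci}(t)),\notag\\
s(t)&=s(t-1)\odot f(t)+i(t)\odot ci(t),\label{eq:cell}\\
h(t)&=\tanh(s(t))\odot o(t).\notag
\end{align}
The signals $\hat i,\hat f,\hat o,\widehat{ci}$ are computed in the same way from
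$\hat x(t)$ and $\hat h(t-1)$, and $\hat h(t)=\tanh(\hat s(t))\odot\hat o(t)$.
The constants of \cite{Turkin} are $\beta=17/16$ and, with the abbreviation
$w=\beta\|W_{oh}\|$,
\begin{gather*}
\gamma_v=\tfrac14\|W_{fv}\|+\beta\bigl(\|W_{iv}\|+\|W_{civ}\|\bigr),
\qquad v\in\{x,h\},\\
\rho_x=\sqrt2\left(\gamma_x+\frac{\sqrt2\,(w\gamma_x+\|W_{ox}\|)}{\exp(1-w)}\right),
\qquad
\rho_h=\sqrt2\left(\gamma_h+\frac{w\gamma_h}{\exp(1-w)}\right).
\end{gather*}

The following conditions are used.
\begin{itemize}
\item[(A1)] The perturbed memory is updated from the unperturbed one:
\[
\hat s(t)=s(t-1)\odot\hat f(t)+\hat i(t)\odot\widehat{ci}(t).
\]
\item[(A2)] The entries of $s(0),s(1),\dots$ lie in $[-1,1]$.
\item[(A3)] At the time $t$ under consideration, at least one of the following
holds:
\begin{itemize}
\item[(i)] $\sigma_h(t-1)\le\sigma_h(t)$;
\item[(ii)] $\hat h(0)=h(0)$, and $\sigma_x(k)\le\sigma_x(t)$ for $1\le k\le t$.
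\end{itemize}
\end{itemize}
All three come from \cite[Section 3.3]{Turkin}. There (A1) is the definition of
$\hat s$, and (A2) is invoked in the proof of the memory bound. That proof also
takes $\sigma_x$ and $\sigma_h$ to be constant or, in an unquantified sense,
slowly varying, and then treats both as constants. Condition (A3) asks for less
than constancy. For instance, (ii) holds whenever the two runs start from the same
state and the noise has constant size or, in the mean-square reading, zero mean
and constant variance.

\subsection{The upper bound of the recurrent connection perturbation}
Every product is handled by the identity
\begin{equation}
\label{eq:prod}
\hat a\odot\hat b-a\odot b=(\hat a-a)\odot\hat b+a\odot(\hat b-b).
\end{equation}
If the entries of $a$ and $\hat b$ lie in $[-1,1]$, the norm of this vector is at
most $\sigma_a+\sigma_b$. Taking $a=\tanh(s(t))$ and $b=o(t)$ gives
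\begin{equation}
\label{eq:h}
\sigma_h(t)\le\sigma_s(t)+\sigma_o(t).
\end{equation}

\subsection{The upper bounds of the output gate and memory perturbations}
For each $u\in\{i,f,o,ci\}$, the perturbation of $net^u(t)$ is at most
$\|W_{ux}\|\sigma_x(t)+\|W_{uh}\|\sigma_h(t-1)$. The Lipschitz constants of the
activations and $\beta\ge1$ therefore give
\begin{align}
\sigma_o(t)&\le\tfrac14\bigl(\|W_{ox}\|\sigma_x(t)+w\,\sigma_h(t-1)\bigr),
\label{eq:o}\\
\sigma_s(t)&\le\sigma_f(t)+\sigma_i(t)+\sigma_{ci}(t)
\le\gamma_x\sigma_x(t)+\gamma_h\sigma_h(t-1).
\label{eq:s}
\end{align}
The first inequality in \eqref{eq:s} is obtained by subtracting \eqref{eq:cell}
from (A1), then applying (A2) to $s(t-1)\odot(\hat f(t)-f(t))$ and
\eqref{eq:prod} to the product $i\odot ci$.

\subsection{The upper bound of the output perturbation}
The main result of \cite{Turkin} is the following.

\begin{prop}
\label{prop:main}
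Let $\beta\|W_{oh}\|\le1$ and $\rho_h^2<1$. Under \textup{(A1)--(A3)},
\begin{align}
\sigma_h^2(t)&\le\frac{\rho_x^2}{1-\rho_h^2}\,\sigma_x^2(t),\label{eq:mainh}\\
\sigma_y^2(t)&\le\|W_{hy}\|^2\frac{\rho_x^2}{1-\rho_h^2}\,\sigma_x^2(t).
\label{eq:mainy}
\end{align}
\end{prop}

\begin{proof}
In case (i), write $H=\sigma_h(t)$ and $X=\sigma_x(t)$. By
\eqref{eq:h}--\eqref{eq:s},
\begin{equation}
\label{eq:lin}
\Bigl(1-\frac w4\Bigr)H\le\Bigl(\gamma_x+\frac{\|W_{ox}\|}{4}\Bigr)X+\gamma_hH.
\end{equation}
Multiply by $\frac4{4-w}=1+\frac w{4-w}$. Since $4-w\ge3>\exp(1-w)$ for
$0\le w\le1$,
\begin{equation}
\label{eq:key}
H\le\Bigl(\gamma_x+\frac{w\gamma_x+\|W_{ox}\|}{4-w}\Bigr)X
+\Bigl(\gamma_h+\frac{w\gamma_h}{4-w}\Bigr)H
\le\frac{\rho_xX+\rho_hH}{\sqrt2}.
\end{equation}
Squaring gives $H^2\le\rho_x^2X^2+\rho_h^2H^2$, which is \eqref{eq:mainh}.

In case (ii), choose $k\in\{1,\dots,t\}$ with $\sigma_h(k)$ largest. As
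$\sigma_h(0)=0$, case (i) applies at time $k$. Now \eqref{eq:mainh} follows from
$\sigma_h(t)\le\sigma_h(k)$ and $\sigma_x(k)\le\sigma_x(t)$.

In both cases \eqref{eq:y} yields \eqref{eq:mainy}, with a factor $1/16$ to spare.
\end{proof}

This proof also avoids an incorrect step of the original derivation. The
Gr\"onwall estimate in \cite[Proposition 2]{Turkin} asserts that
$\sigma_{net^o}\le(w\sigma_s+\|W_{ox}\|\sigma_x)/\exp(1-w)$. For a single cell
with $W_{ox}=1$ and $W_{oh}=0$, it would give $\sigma_x\le\sigma_x/\exp(1)$.

\section{The Learning Procedure}
\label{sec:learn}
Put $K=\rho_x/\sqrt{1-\rho_h^2}$. Inequality \eqref{eq:mainy} leads to the
regularizer and the relaxed objective proposed in \cite{Turkin}:
\[
R(\theta)=\lambda_S\|W_{hy}\|^2K^2,\qquad
L(\theta)=\MSE(\theta)+R(\theta)+\lambda_1(\rho_h^2-1)_++\lambda_2(w-1)_+.
\]
Here $\theta$ collects the weights and biases, $\lambda_S$ reflects the noise
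level, and the last two terms penalize violations of the constraints. Conditions
(A1)--(A3) determine which perturbations this regularizer controls.

\subsection{The necessity of the conditions}
Each example below satisfies the constraints on the weights and two of the three
conditions, yet violates \eqref{eq:mainy}, and hence \eqref{eq:mainh}. The two
runs share their initial state. Parameters and initial values that are not
mentioned are zero.

\paragraph{Without (A1).}
Let $\hat s$ follow the ordinary recursion \eqref{eq:cell}. Take one cell with
$W_{cix}=W_{hy}=1$ and $\sigma(b_f)=\varphi$, so that $K=\sqrt2\beta$. Let
$x\equiv0$ and $\hat x\equiv\varepsilon>0$. Then $s\equiv0$,
$\hat s(t)=\frac12\tanh(\varepsilon)\sum_{k=0}^{t-1}\varphi^k$, and
$\hat h(t)=\frac12\tanh(\hat s(t))$. Thus
\[
\lim_{\varepsilon\to0}\frac{\sigma_y(t)}{\sigma_x(t)}
=\frac1{16}\sum_{k=0}^{t-1}\varphi^k,
\]
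which is arbitrarily large for $\varphi$ near $1$ and large $t$. For the ordinary
recursion, therefore, no constant that is independent of both the time and the
biases can work.

\paragraph{Without (A2).}
This condition is not automatic: $s(0)=0$, $f=0.5$ and $i\cdot ci=0.9$ give
$s(2)=1.35$. To see that it is needed, take two cells with $W_{fx}=I$,
$W_{fh}=2e_2e_1^T$ and $W_{hy}=e_2^T$, where $e_1,e_2$ is the standard basis. Then
$\rho_h^2=1/2$ and $K=1/2$. Choose the biases so that $o=0.95$ and
$i\cdot ci=-0.95$ in both cells. Let $s(0)=(19,\,39.9)$, and choose $x(1),x(2)$ so
that $f(1)=(0.05,\,0.5)$ and $f_2(2)=0.05$. Then $s(1)=(0,19)$ and $s_2(2)=0$. For
$k=1,2$, the derivative of $h_k(k)$ with respect to $net^f_k(k)$ is
$g=0.95\cdot19\cdot0.05\cdot0.95=0.95^3$. With $\hat x(k)=x(k)+\varepsilon e_k$,
the value of $net^f_2(2)$ changes by $(1+2g)\varepsilon+O(\varepsilon^2)$, so
\[
\lim_{\varepsilon\to0}\frac{\sigma_y(2)}{\sigma_x(2)}=\frac{g(1+2g)}4>0.58>K.
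\]

\paragraph{Without (A3).}
Take one cell with $W_{cix}=W_{hy}=1$ and $W_{cih}=1/2$, so that
$\rho_h=\beta/\sqrt2<1$. Let $x\equiv0$, $\hat x(1)=1$ and $\hat x(2)=0$. Then
$s\equiv h\equiv0$, while $\hat h(1)>0$ and consequently $\hat h(2)>0$. Hence
$\sigma_y(2)>0=\sigma_x(2)$.

\subsection{The upper bound for decaying noise}
In the last example the noise stops abruptly. A gradual decay is harmless, which
gives a quantitative meaning to slow variation in \eqref{eq:mainy}.

\begin{prop}
Inequality \eqref{eq:mainy} remains true if \textup{(A3)} is replaced by the
conditions $\hat h(0)=h(0)$ and $\sigma_x(k)\ge\frac34\sigma_x(k-1)$ for
$2\le k\le t$.
\end{prop}

\begin{proof}
Choose $k\in\{1,\dots,t\}$ with $(4/3)^k\sigma_h(k)$ largest, and put
$H=\sigma_h(k)$ and $X=\sigma_x(k)$. Then $\sigma_h(k-1)\le\frac43H$, so
\eqref{eq:h}--\eqref{eq:s} give
\[
\Bigl(1-\frac w3\Bigr)H\le\Bigl(\gamma_x+\frac{\|W_{ox}\|}4\Bigr)X+\frac43\gamma_hH.
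\]
The inequality $3-w\ge\exp(1-w)$ holds at $w=0$ and $w=1$, and hence on $[0,1]$ by
convexity. As in \eqref{eq:key}, it follows that
$(\sqrt2-\frac43\rho_h)H\le\rho_xX$. By the Cauchy inequality,
\[
\tfrac43\rho_h+\tfrac14\sqrt{1-\rho_h^2}\le\sqrt{\tfrac{16}9+\tfrac1{16}}<\sqrt2,
\]
so $H\le4KX$. Therefore
$\sigma_h(t)\le(3/4)^{t-k}H\le4K(3/4)^{t-k}X\le4K\sigma_x(t)$, and \eqref{eq:y}
completes the proof.
\end{proof}

\subsection{The upper bound for accumulating memory perturbations}
A network that is actually run on noisy inputs follows \eqref{eq:cell} rather than
(A1). A bound for it has to take the forget gate into account, as is done in
\cite{MH,Terzi,Bonassi}. In terms of $\rho_x$ and $\rho_h$, a bound of that kind
reads as follows.

\begin{prop}
Let both runs follow \eqref{eq:cell} from the same initial state. Suppose that the
entries of $\hat f$ are at most $\varphi<1$ and those of $s$ lie in $[-m,m]$, where
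$m\ge1$. Put $q=(1-\varphi)/m$. If $\beta\|W_{oh}\|\le1$ and $\rho_h<q$, then
\[
\sigma_h^2(t)\le\frac{\rho_x^2}{q^2-\rho_h^2}\,\max_{1\le k\le t}\sigma_x^2(k).
\]
\end{prop}

\begin{proof}
Let $S,H,X$ be the maxima of $\sigma_s,\sigma_h,\sigma_x$ over $\{1,\dots,t\}$.
Applying \eqref{eq:prod} to both products in \eqref{eq:cell} gives
\[
\sigma_s(k)\le\varphi\,\sigma_s(k-1)+m\,\sigma_f(k)+\sigma_i(k)+\sigma_{ci}(k)
\le\varphi S+m(\gamma_xX+\gamma_hH),
\]
so $qS\le\gamma_xX+\gamma_hH$. By \eqref{eq:h} and \eqref{eq:o},
$(1-w/4)H\le S+\frac14\|W_{ox}\|X$. Since $q\le1$, inequalities \eqref{eq:lin} and
\eqref{eq:key} hold with their left sides multiplied by $q$. Squaring gives
$q^2H^2\le\rho_x^2X^2+\rho_h^2H^2$.
\end{proof}

If $s(0)=0$ and the entries of $f$ are also at most $\varphi$, induction in
\eqref{eq:cell} shows that $m=1/(1-\varphi)$ is admissible. The corresponding
regularizer is $R(\theta)$ with $(1-\varphi)^4-\rho_h^2$ in place of $1-\rho_h^2$.

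\section{Conclusion}
\label{sec:concl}
The bound behind Turkin's regularizer follows from the Lipschitz constants of the
activations, one linear inequality, and the comparison $4-w>\exp(1-w)$ on $[0,1]$.
It holds with its original constants under the conditions (A1)--(A3) drawn from the
original derivation, none of which can simply be omitted. When the perturbation is
allowed to accumulate in the memory, the original bound is false, and the same
computation supplies a replacement that depends on the forget gate.

\end{document}
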